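\documentclass[nopreprintline]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{float}
\usepackage{tikz}

\floatstyle{ruled}
\newfloat{algo}{htbp}{algo}
\floatname{algo}{Construction}

\newcommand{\BC}{\mathbb{C}}
\newcommand{\BD}{\mathbb{D}}
\newcommand{\BF}{\mathbb{F}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\Ag}{\mathsf{Ag}}
\newcommand{\ag}{\mathsf{ag}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\price}{\mathsf{price}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}
\title{The Price of Synergistic Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a model of synergistic knowledge, a group may tell apart two worlds that none of its members can. This never happens in an ordinary simplicial complex, where the view of a group is the tuple of its members' local states. In this work, we ask how many local states it takes to simulate synergy. Every finite model with $n$ agents and $N$ worlds is bisimilar, with respect to the knowledge of single groups, to an ordinary complex in which each agent stores at most $\log N+n-1$ bits. Our main result is that the additive term is optimal up to a constant factor: for fixed $\varepsilon>0$ and all $N\geq 2^{\varepsilon n}$, some models require $\log N+\Omega(n)$ bits. We also study weakly private sharing of an $\ell$-bit secret. If every authorised group has at least $\delta$ members outside of every forbidden group, then $\ell/\delta+n/\delta^2+O(\log n)$ bits per agent suffice. In the worst case, this is optimal up to a constant factor for $\log n\leq\delta\leq\sqrt{n/\log n}$.
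\end{abstract}
\maketitle

\section{Introduction}
Simplicial semantics builds epistemic models out of local states. A vertex is the state of one agent, a simplex is a global state, and two global states look alike to a group if they share the vertices of its members. Goubault, Ledent, and Rajsbaum~\cite{GLR} used this description to connect epistemic logic with the topological theory of distributed computing. Van Ditmarsch et al.~\cite{DGLR} proposed to admit more general structures, in which different faces may have the same vertices. We call such faces parallel.

Two lines of work took up this proposal. Goubault, Kniazev, Ledent, and Rajsbaum~\cite{GKLR} interpret distributed knowledge on semi-simplicial sets. Cachin, Lehnherr, and Studer~\cite{CLS} read parallel faces as \emph{synergy}, that is, as information held by a group beyond what its members contribute separately. They axiomatise the resulting logic and illustrate it with shared objects and shared coins. They close by asking how models with parallel faces can be turned into ordinary simplicial complexes, and what such transformations mean for distributed computing.

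The updates sketched in~\cite{CLS} delete faces and thereby change what is known. We study transformations that preserve knowledge. Figure~\ref{fig:queue} shows the smallest case, which is the queue example of~\cite{CLS}. Two processes can only jointly determine who was first. We obtain the same situation without parallel edges by giving each process one bit and letting the sum of the bits determine the order. We call this an \emph{implementation} of the model. The \emph{price} of a model is the least number of bits per agent in any of its implementations.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.8]
\node[circle,draw] at (0,0) (a) {$a$};
\node[circle,draw] at (3,0) (b) {$b$};
\draw (a) to[bend left=45] node[above] {$S^0$} (b);
\draw[dashed] (a) to[bend right=45] node[below] {$S^1$} (b);
\node[circle,draw] at (7,1) (a0) {$a0$};
\node[circle,draw] at (10,1) (b0) {$b0$};
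\node[circle,draw] at (10,-1) (a1) {$a1$};
\node[circle,draw] at (7,-1) (b1) {$b1$};
\draw (a0) -- (b0);
\draw (a1) -- (b1);
\draw[dashed] (a0) -- (b1);
\draw[dashed] (a1) -- (b0);
\end{tikzpicture}
\caption{Two parallel edges (left) and an implementation with one bit per agent (right).}\label{fig:queue}
\end{center}
\end{figure}

It is known that parallel faces can always be removed. Goubault et al.~\cite[Theorem~6]{GKLR} do so by an infinite unravelling, and they name conciseness as a reason to keep semi-simplicial models nevertheless. Finite bisimilar coverings are usually obtained from products with finite groups (cf.~Canavoi and Otto~\cite{CO}). In our setting, this amounts to splitting the label of every face among its agents, which can take exponentially many bits per agent.

A special case has been studied in cryptography. If every group knows either everything or nothing about the world, then an implementation is a \emph{weakly private secret sharing scheme}. Beimel and Franklin~\cite{BF} showed that an $\ell$-bit secret can be shared in this sense with $\ell+c$ bits per agent, where $c$ may be exponential in the number $n$ of agents. Recently, Beimel, Ishai, Kushilevitz, and Li~\cite{BIKL} obtained shares of size $O(n)$ for every access structure. The lower bounds of Csirmaz~\cite{Csirmaz} and Williamson~\cite{Williamson} concern perfect privacy. They rest on entropy inequalities that fail under weak privacy.

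In this paper, we prove two pairs of matching bounds. Let $\price(n,N)$ be the largest price of a model with $n$ agents and at most $N$ worlds. For $n\geq 12$ and $\log N\geq\lceil n/120\rceil$, we show that
\begin{equation}\label{eq:main}
\log N+\frac{n}{180}-3\ \leq\ \price(n,N)\ \leq\ \log N+n-1.
\end{equation}
With other constants, the same holds for $N\geq 2^{\varepsilon n}$, for any fixed $\varepsilon>0$. Thus, a single agent may need $2^{\Theta(n)}$ times as many local states as the entire model has worlds. The upper bound holds for all $n$ and $N$. It extends the bound of~\cite{BIKL} from secrets to arbitrary models. The main content of~\eqref{eq:main} is the lower bound.

Our second result shows how quickly the linear term shrinks when the specification leaves some slack. Consider an $\ell$-bit secret, and suppose that every authorised group has at least $\delta$ members outside of every forbidden group. For $\log n\leq\delta\leq\sqrt{n/\log n}$, the worst-case price is
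\begin{equation}\label{eq:gap}
\Theta\left(\frac{\ell}{\delta}+\frac{n}{\delta^2}\right).
\end{equation}
Dividing $\ell$ by $\delta$ is familiar from ramp schemes (cf.~Blakley and Meadows~\cite{BM}). The term that depends on $n$ is divided by $\delta$ twice. We do not obtain matching bounds for models with few worlds and no slack. There, a factor of $O(\log^2 n)$ remains open.

Both upper bounds use the bounded time-stamps of Israeli and Li~\cite{IL}, and the second one combines them with Rabin's information dispersal~\cite{Rabin}. Both lower bounds follow from one lemma, which we call the duel lemma. It fixes the states of a few agents at a time, and each such step halves, on average, a set of states available to the others. The halving idea goes back to the lower bound for time-stamps in~\cite{IL}. The difficulty in our setting is that the fixed agents must not learn too much, since otherwise the world can no longer change. We arrange that they learn only one bit during many halvings.

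Section~\ref{sec:simplicial} recalls the models and defines implementations. Section~\ref{sec:logic} shows what implementations preserve, and Section~\ref{sec:examples} gives examples. We prove~\eqref{eq:main} in Section~\ref{sec:price} and~\eqref{eq:gap} in Section~\ref{sec:gap}. Sections~\ref{sec:conclusion} and~\ref{sec:future} contain a summary and open problems.

\section{Simplicial structures}\label{sec:simplicial}
Let $\Ag$ be a set of $n$ agents. A \emph{group} is a non-empty subset of $\Ag$. We write $[k]$ for $\{1,\dots,k\}$, and all logarithms are binary. The next two definitions are those of~\cite{CLS}, restricted to finite complexes and written in a lighter notation.

\begin{definition}[Complex]
A \emph{simplex} $S$ consists of a group $\ag(S)$ of alive agents and a label $S_A$ for each group $A\subseteq\ag(S)$. A \emph{complex} is a finite, non-empty set $\BC$ of simplices such that, for all $S,T\in\BC$ and all groups $B\subseteq A\subseteq\ag(S)\cap\ag(T)$,
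\begin{itemize}
\item[$\mathsf{C}$:] $S_A=T_A$ implies $S_B=T_B$.
\end{itemize}
The elements of $\BC$ are also called \emph{worlds}.
\end{definition}

\begin{definition}[Indistinguishability]
For a group $A$, we write $S\sim_A T$ if $A\subseteq\ag(S)\cap\ag(T)$ and $S_A=T_A$. An \emph{agent pattern} $G$ is a set of groups, and $S\sim_G T$ means that $S\sim_A T$ for all $A\in G$.
\end{definition}

The relations $\sim_A$ are symmetric and transitive. By $\mathsf{C}$, we have $\sim_A\ \subseteq\ \sim_B$ for $B\subseteq A$. Moreover, $S\sim_A T$ and $A=\ag(S)=\ag(T)$ together imply $S=T$.

A complex is \emph{plain} if $S\sim_A T$ holds whenever $S\sim_{\{a\}}T$ for all $a\in A$. Plain complexes are those without parallel faces, and they can be described by local states alone. Let $Q_a$ be a finite, non-empty set of \emph{local states} for each agent~$a$. An \emph{assignment} on $A\subseteq\Ag$ is an element of $\prod_{a\in A}Q_a$. We write $X|_B$ for the restriction of $X$ to $B$, and we set $R|_B=\{X|_B\mid X\in R\}$. A non-empty set of assignments on groups is a plain complex with the labels $X_A=X|_A$. Up to renaming labels, every plain complex has this form.

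\begin{definition}[Implementation]\label{def:impl}
An \emph{implementation} of a complex $\BC$ consists of sets $Q_a$ of local states and, for each $S\in\BC$, a non-empty set $R_S$ of assignments on $\ag(S)$. For all $S,T\in\BC$ and all groups $A\subseteq\ag(S)\cap\ag(T)$, we require:
\begin{itemize}
\item[$\mathsf{I}1$:] if $S\sim_A T$, then $R_S|_A=R_T|_A$;
\item[$\mathsf{I}2$:] if $S\not\sim_A T$, then $R_S|_A\cap R_T|_A=\emptyset$.
\end{itemize}
\end{definition}

\begin{definition}[Price]
The \emph{size} of an implementation is $\max_a\log|Q_a|$. The \emph{price} of $\BC$ is the least size of an implementation of $\BC$. We denote by $\price(n,N)$ the largest price of a complex with $n$ agents and at most $N$ worlds.
\end{definition}

\section{Logic}\label{sec:logic}
The language of synergistic knowledge~\cite{CLS} is generated by
\[
\phi::=p\mid\neg\phi\mid\phi\land\phi\mid[G]\phi,
\]
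where $p$ is an atomic proposition and $G$ is an agent pattern. A model $(\BC,L)$ is a complex together with a set $L(S)$ of true atoms for each world. The formula $[G]\phi$ holds at $S$ if $\phi$ holds at all $T$ with $S\sim_G T$. On a plain complex, $[\{A\}]$ is the usual distributed knowledge of~$A$.

We first check that Definition~\ref{def:impl} captures the standard notion of a functional bisimulation.

\begin{lemma}\label{lem:bisim}
Let $\BD$ be a plain complex of assignments and let $\pi:\BD\to\BC$ be surjective. The sets $R_S=\pi^{-1}(S)$ form an implementation if and only if, for every group $A$,
\begin{enumerate}
\item \textbf{Forth}: $X\sim_A Y$ implies $\pi(X)\sim_A\pi(Y)$;
\item \textbf{Back}: if $\pi(X)\sim_A T$, then there is $Y$ with $X\sim_A Y$ and $\pi(Y)=T$.
\end{enumerate}
Furthermore, every implementation arises from such a map.
\end{lemma}
\begin{proof}
Assume \textbf{Forth} and \textbf{Back}. Taking $Y=X$ in the former and $T=\pi(X)$ in the latter shows that $X$ has domain $\ag(\pi(X))$. In an implementation, this holds by definition. Given these domains, \textbf{Forth} is the contrapositive of $\mathsf{I}2$. \textbf{Back} states that $S\sim_A T$ implies $R_S|_A\subseteq R_T|_A$, which is $\mathsf{I}1$ by symmetry.

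For the last claim, it suffices that the sets $R_S$ of an implementation are pairwise disjoint. If $X\in R_S\cap R_T$ has domain $A$, then $A=\ag(S)=\ag(T)$. By $\mathsf{I}2$ we get $S\sim_A T$, and hence $S=T$.
\end{proof}

Let $K_A(X)=\{\pi(Y)\mid X\sim_A Y\}$ be the set of worlds that $A$ considers possible after pooling its local states.

\begin{lemma}\label{lem:truth}
Let $(\BC,L)$ be a model, let $\pi:\BD\to\BC$ be the map of an implementation, and let $X\in\BD$.
\begin{enumerate}
\item If every pattern in $\phi$ consists of a single group, then $\phi$ holds at $X$ in $(\BD,L\circ\pi)$ if and only if it holds at $\pi(X)$ in $(\BC,L)$.
\item For every $G$ and $\phi$, the formula $[G]\phi$ holds at $\pi(X)$ if and only if $\phi$ holds at every world of $\BC$ that lies in $K_A(X)$ for all $A\in G$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \textbf{Forth} and \textbf{Back}, we have $K_A(X)=\{T\mid\pi(X)\sim_A T\}$. This is the second claim. It also gives the modal step in an induction on $\phi$ for the first claim, whose other steps are immediate.
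\end{proof}

Thus, an implementation retains the meaning of every agent pattern. Each group in $G$ pools its local states, and the groups then exchange only their conclusions about the world.

\section{Examples}\label{sec:examples}
This section describes the obvious implementation and relates our problem to secret sharing.

\begin{example}[Dining cryptographers]
The dining cryptographers model of~\cite{CLS} has three agents and eight worlds. A world assigns one bit to each pair of agents, and a group knows the bits of the pairs that it contains. We write each of these bits as a sum of two bits modulo $2$ and give one summand to each member of the pair. Let $R_S$ contain all ways of doing so for the world $S$. This is an implementation of size $2$.

The same method applies to any complex with $N$ worlds. We number the labels of each group modulo $N$ and split the number into one summand per member. An agent belongs to $2^{n-1}$ groups, so it stores up to $2^{n-1}\log N$ bits.
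\end{example}

\begin{example}[Secrets]\label{ex:secret}
Let $\CA$ be a non-empty, upwards closed family of groups, called authorised. For each $s\in\{0,1\}^\ell$, take a world in which all agents are alive. Its label is $s$ on authorised groups and a constant on all other groups. By $\mathsf{I}2$, the states of an authorised group determine $s$. By $\mathsf{I}1$, no other group can exclude any value of $s$. Hence, the implementations of this complex are the weakly private schemes of~\cite{BF}, where we identify a scheme with the supports of its distributions.
\end{example}

\section{The price of synergy}\label{sec:price}
We begin with time-stamps and use them for the upper bound. After that, we prove the duel lemma and construct models to which it applies.

\subsection{Stamps}
The following sequential time-stamp system is standard (cf.~Israeli and Li~\cite{IL} and Zielonka~\cite{Zielonka}). Fiuk, Kiero\'nski, and Michielini~\cite{FKM} use tournaments with a similar domination property to build small first-order models.

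\begin{definition}[Stamp]
Let $I$ be a finite, linearly ordered set of \emph{slots}. A \emph{stamp} in slot $i\in I$ is a pair $(i,u)$ with $u:I\setminus\{i\}\to\{0,1\}$. For $i<j$, we set
\[
(i,u)\prec(j,v)\ \text{ if } u(j)=v(i),\qquad (j,v)\prec(i,u)\ \text{ otherwise.}
\]
A \emph{chain} is a family of stamps in distinct slots that is linearly ordered by $\prec$.
\end{definition}

Two stamps are compared by adding two bits, as in Figure~\ref{fig:queue}.

\begin{lemma}\label{lem:stamp}
If a chain does not use slot $j$, then there is a stamp in slot $j$ that extends it to a chain and is its greatest element.
\end{lemma}
\begin{proof}
Let $(i,u)$ belong to the chain. Whether $(i,u)\prec(j,v)$ holds depends on $v$ only through $v(i)$, and one of the two values makes it true. Since the slots are distinct, we can choose these values independently.
\end{proof}

\subsection{The upper bound}
Fix a complex $\BC$ with $N$ worlds and let the slots be the agents. A local state of $a$ is a pair $(S,z)$, where $S\in\BC$ and $z$ is a stamp in slot $a$. Thus, $|Q_a|=N\cdot2^{n-1}$. An assignment is \emph{ordered} if its stamps form a chain. If $X$ is ordered and non-empty, then $\last(X)$ denotes the world held by the agent with the greatest stamp. Let $R_S$ be the set of ordered assignments $X$ on $\ag(S)$ such that
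\begin{equation}\label{eq:inv}
\last(X|_B)\sim_B S\quad\text{for all groups }B\subseteq\ag(S).
\end{equation}
In other words, the most recent world that a group can see may be outdated, but only in ways that this group is not meant to notice. Construction~\ref{alg:update} moves to a new world without touching the agents in $A$.

\begin{algo}[ht]
\small
\textbf{Input:} a world $T$ and an ordered assignment $X$ on a set $A\subseteq\ag(T)$.
\begin{enumerate}
\item Set $Y:=X$.
\item For each $b\in\ag(T)\setminus A$ in turn, use Lemma~\ref{lem:stamp} to choose a stamp $z$ in slot $b$ that is greater than all stamps in $Y$, and extend $Y$ by $Y(b):=(T,z)$.
\end{enumerate}
\textbf{Output:} $Y$.
\caption{Update}\label{alg:update}
\end{algo}

\begin{lemma}\label{lem:update}
If $\last(X|_B)\sim_B T$ for all groups $B\subseteq A$, then the output $Y$ of Construction~\ref{alg:update} lies in $R_T$ and extends $X$.
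\end{lemma}
\begin{proof}
By construction, $Y$ is ordered and extends $X$. Let $B\subseteq\ag(T)$ be a group. If $B\subseteq A$, then $\last(Y|_B)=\last(X|_B)\sim_B T$. Otherwise, the greatest stamp in $Y|_B$ is a new one, and $\last(Y|_B)=T\sim_B T$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
For all $n,N\geq1$, we have $\price(n,N)\leq\log N+n-1$.
\end{theorem}
\begin{proof}
We show that the sets $R_S$ form an implementation. They are non-empty by Lemma~\ref{lem:update} with $A=\emptyset$.

For $\mathsf{I}1$, let $S\sim_A T$ and $X\in R_S$. Every group $B\subseteq A$ satisfies $\last(X|_B)\sim_B S\sim_B T$. By Lemma~\ref{lem:update}, the assignment $X|_A$ extends to an element of $R_T$. The other inclusion is symmetric.

For $\mathsf{I}2$, suppose that $X\in R_S$ and $Y\in R_T$ agree on $A$. By~\eqref{eq:inv}, we get $S\sim_A\last(X|_A)=\last(Y|_A)\sim_A T$.
\end{proof}

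\subsection{Duels}
In this subsection, the agents are the elements of $[m]\times[k]$, where $m\geq2$. We refer to $\{g\}\times[k]$ as \emph{team} $g$. For $P\subseteq[k]$, we write $P^g=\{g\}\times P$. The restriction of an assignment $X$ to team $g$ is denoted by $X^g$.

\begin{definition}[Schedule]
A \emph{schedule} consists of non-empty sets $P_1,\dots,P_{m-1}\subseteq[k]$ and \emph{levels} $i_1,\dots,i_{m-1}$ such that $i_1=1$ and $i_{t+1}\in\{i_t,i_t+1\}$. Its \emph{depth} is $d=i_{m-1}$. For distinct teams $g_1,\dots,g_t$ with $t<m$, we set
\[
U(g_1,\dots,g_t)=P_1^{g_1}\cup\dots\cup P_t^{g_t}.
\]
\end{definition}

In round $t$ of the next proof, we choose a team $g_t$ and fix the states of $P_t^{g_t}$. The first hypothesis says that the agents fixed so far know nothing about the bits from position $i_t$ onwards. The second one says that the corresponding part of one more team reveals bit $i_t$.

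\begin{lemma}[Duel lemma]\label{lem:duel}
Fix a schedule of depth $d$. For each $w\in\{0,1\}^d$, let $R_w\subseteq\prod_aQ_a$ be a non-empty set of assignments on $[m]\times[k]$. Assume that the following holds for all $t\in[m-1]$, all distinct teams $g_1,\dots,g_t,h$, and $U=U(g_1,\dots,g_t)$:
\begin{itemize}
\item[$\mathsf{D}1$:] if $w$ and $w'$ have the same first $i_t-1$ bits, then $R_w|_U=R_{w'}|_U$;
\item[$\mathsf{D}2$:] if $w$ and $w'$ differ in bit $i_t$, then $R_w|_{U\cup P_t^h}\cap R_{w'}|_{U\cup P_t^h}=\emptyset$.
\end{itemize}
Then
\[
\sum_{a\in[m]\times[k]}\log|Q_a|\ \geq\ \frac{m(m-1)}{2}.
\]
\end{lemma}
\begin{proof}
Set $i_m=d$. For a bit string $v$ of length at most $d$, let $R_v$ be the union of all $R_w$ such that $v$ is a prefix of $w$. A \emph{position} for round $t\in[m]$ consists of
\begin{enumerate}
\item distinct teams $g_1,\dots,g_{t-1}$, where the other teams are called \emph{free};
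\item an assignment $c$ on $U(g_1,\dots,g_{t-1})$;
\item a string $u$ of length $i_t-1$ such that, for every $w\in\{0,1\}^d$ with prefix $u$, some element of $R_w$ extends $c$.
\end{enumerate}
For a free team $h$ and $s\in\{0,1\}$, the set
\[
V_h^s=\{X^h\mid X\in R_{us}\text{ and $X$ extends }c\}
\]
is non-empty. The \emph{potential} $\Phi$ of the position is the average of $\log|V_h^0|+\log|V_h^1|$ over all free teams $h$. It is non-negative. For round $1$, there is a position with empty $c$ and $u$, and its potential is at most $\frac2m\sum_a\log|Q_a|$. Therefore, it suffices to show that a position for round $t<m$ with potential $\Phi$ yields a position for round $t+1$ with potential at most $\Phi-1$.

Fix such a position. It has at least two free teams. Let $g$ be free and let $x\in V_g^0\cup V_g^1$. We define
\[
c_{g,x}=c\cup x|_{P_t^g}.
\]
By the choice of $x$, some element of $R_u$ extends $c_{g,x}$. It follows from $\mathsf{D}1$ that
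\begin{equation}\label{eq:extend}
\text{for every $w$ with prefix $u$, some element of $R_w$ extends $c_{g,x}$.}
\end{equation}
Hence, for every free team $h\neq g$ and every $\sigma\in\{0,1\}$, the set
\[
W_h^\sigma(g,x)=\{X^h\mid X\in R_{u\sigma}\text{ and $X$ extends }c_{g,x}\}
\]
is a non-empty subset of $V_h^\sigma$.

Let $x$ and $y$ be assignments on distinct free teams $g$ and $h$. We say that they \emph{yield} $\sigma$ if some element of $R_{u\sigma}$ extends $c\cup x|_{P_t^g}\cup y|_{P_t^h}$. This notion is symmetric in $x$ and $y$. By $\mathsf{D}2$, no pair yields both $0$ and $1$.

Now choose an ordered pair $(g,h)$ of distinct free teams and a bit $s$, uniformly and independently. Then choose $x\in V_g^s$ and $y\in V_h^{1-s}$, again uniformly and independently. The map
\[
(g,h,s,x,y)\mapsto(h,g,1-s,y,x)
\]
preserves this distribution. It exchanges the event that $x$ and $y$ yield $s$ with the event that they yield $1-s$. As these events are disjoint, each has probability at most $1/2$. If $y\in W_h^{1-s}(g,x)$, then $x$ and $y$ yield $1-s$. Thus,
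\[
\BE\left[\frac{|W_h^{1-s}(g,x)|}{|V_h^{1-s}|}\right]\leq\frac12,
\qquad\text{and so}\qquad
\BE\left[\log\frac{|W_h^{1-s}(g,x)|}{|V_h^{1-s}|}\right]\leq-1
\]
by Jensen's inequality. Since $W_h^s(g,x)\subseteq V_h^s$ and $h$ is uniform among the free teams, we obtain
\[
\BE\left[\log|W_h^0(g,x)|+\log|W_h^1(g,x)|\right]\leq\Phi-1.
\]
Given $g$, $s$, and $x$, the team $h$ is uniform among the other free teams. Hence, we can fix $g$ and $x$ such that $\Psi^0+\Psi^1\leq\Phi-1$, where $\Psi^\sigma$ is the average of $\log|W_h^\sigma(g,x)|$ over the free teams $h\neq g$.

The next position has $g_t=g$ and the assignment $c_{g,x}$. We distinguish two cases for its string.
\begin{enumerate}
\item If $i_{t+1}=i_t$, we keep $u$. The new potential is $\Psi^0+\Psi^1$.
\item If $i_{t+1}=i_t+1$, we choose $\sigma$ with $\Psi^\sigma\leq\Psi^{1-\sigma}$ and take $u\sigma$. For each free team $h$, both of its new sets are contained in $W_h^\sigma(g,x)$. The new potential is at most $2\Psi^\sigma\leq\Psi^0+\Psi^1$.
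\end{enumerate}
In both cases, we have a position by~\eqref{eq:extend}, and its potential is at most $\Phi-1$.
\end{proof}

Notice that the conclusion does not depend on the depth. We therefore look for models in which many rounds take place on the same level.

\subsection{The lower bound}
Let $k\geq2$ and $n\geq2k$. We set
\[
M=\binom{k}{\lfloor k/2\rfloor},\qquad m=\lfloor n/k\rfloor,\qquad d=\left\lceil\frac{m-1}{M}\right\rceil,
\]
and we identify $mk$ of the agents with $[m]\times[k]$. A \emph{half} is a subset of $[k]$ of size $\lfloor k/2\rfloor$. For a group $A$, let
\[
\mu(A)=\max_{P\text{ a half}}\ |\{g\in[m]\mid P^g\subseteq A\}|.
\]
The condition $\mu(A)\geq2$ is a monotone variant of the element distinctness function, which is familiar from Nechiporuk's method~\cite{Nechiporuk}.

\begin{definition}[Team complex]
For $J\geq1$, the complex $\BC_{n,k,J}$ has a world $S^{j,w}$ for each $j\in[J]$ and $w\in\{0,1\}^d$. All agents are alive in $S^{j,w}$. Its label on $A$ is $(j,v)$, where $v$ is the prefix of $w$ of length $\min\{d,\max\{0,\mu(A)-1\}\}$.
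\end{definition}

Condition $\mathsf{C}$ holds because $\mu$ is monotone. Since $\mu(\Ag)=m\geq d+1$, the $J\cdot2^d$ worlds are distinct.

\begin{lemma}\label{lem:team}
In every implementation of $\BC_{n,k,J}$, the average of $\log|Q_a|$ over $a\in[m]\times[k]$ is at least $\log J+\frac{m-1}{2k}$.
\end{lemma}
\begin{proof}
Consider the schedule in which $P_1,P_2,\dots$ runs cyclically through all $M$ halves and $i_t=\lceil t/M\rceil$. Its depth is $d$. Let $g_1,\dots,g_t,h$ be distinct teams and let $U=U(g_1,\dots,g_t)$. The group $U$ contains exactly one half of each of the teams $g_1,\dots,g_t$, and it contains no other agents. Among $P_1,\dots,P_t$, every half occurs at most $i_t$ times, and $P_t$ occurs exactly $i_t$ times. Therefore,
\[
\mu(U)=i_t\qquad\text{and}\qquad\mu(U\cup P_t^h)=i_t+1.
\]
So the label on $U$ contains the first $i_t-1$ bits of $w$, and the label on $U\cup P_t^h$ contains the first $i_t$ bits.

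Fix $j\in[J]$ and let $R_w$ be the restriction of $R_{S^{j,w}}$ to $[m]\times[k]$. By the above, $\mathsf{I}1$ implies $\mathsf{D}1$ and $\mathsf{I}2$ implies $\mathsf{D}2$. Let $Q_a^j$ be the set of states of $a$ that occur in these sets $R_w$. Lemma~\ref{lem:duel} gives
\begin{equation}\label{eq:copy}
\sum_{a\in[m]\times[k]}\log|Q_a^j|\geq\frac{m(m-1)}2.
\end{equation}
Every label contains $j$. Thus, by $\mathsf{I}2$ for the group $\{a\}$, the sets $Q_a^1,\dots,Q_a^J$ are pairwise disjoint. By concavity of the logarithm,
\[
\log|Q_a|\geq\log\sum_{j}|Q_a^j|\geq\log J+\frac1J\sum_j\log|Q_a^j|.
\]
The claim follows by averaging over the $mk$ agents and applying~\eqref{eq:copy}.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\geq6$, $M=\binom{k}{\lfloor k/2\rfloor}$, $n\geq2k$, and $\log N\geq\lceil n/(kM)\rceil$. Then
\[
\price(n,N)\geq\log N+\frac{n}{5k^2}-3.
\]
\end{theorem}
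\begin{proof}
We have $d\leq\lceil n/(kM)\rceil\leq\log N$. Hence, $J=\lfloor N/2^d\rfloor$ is at least $1$, and $\log J\geq\log N-d-1$. The complex $\BC_{n,k,J}$ has at most $N$ worlds. Since $k\geq6$, we have $M\geq\binom k3\geq10k/3$, and so
\[
d\leq\frac{m-1}{M}+1\leq\frac{3(m-1)}{10k}+1.
\]
By Lemma~\ref{lem:team}, the price of $\BC_{n,k,J}$ is at least
\[
\log N-d-1+\frac{m-1}{2k}\ \geq\ \log N-2+\frac{m-1}{5k}.
\]
The claim follows because $m-1\geq n/k-2$.
\end{proof}

For $k=6$, we have $kM=120$ and $5k^2=180$. Together with Theorem~\ref{thm:upper}, this proves~\eqref{eq:main}.

\begin{corollary}\label{cor:tight}
Let $\varepsilon>0$ be fixed. As $n\to\infty$, and uniformly for $N\geq2^{\varepsilon n}$,
\[
\price(n,N)=\log N+\Theta(n).
\]
\end{corollary}
\begin{proof}
Choose $k\geq6$ with $kM\geq2/\varepsilon$. For large $n$, we have $\lceil n/(kM)\rceil\leq\varepsilon n$. Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.
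\end{proof}

\section{Secrets with a gap}\label{sec:gap}
In Example~\ref{ex:secret}, a single agent can make the difference between knowing nothing and knowing the secret. We now leave the knowledge of borderline groups unspecified.

\begin{definition}[Gap structure]
Let $\delta\in[n]$. A \emph{structure with gap $\delta$} is a pair $(\CF,\CA)$ of non-empty families of subsets of $\Ag$, called \emph{forbidden} and \emph{authorised}, such that
\[
|B\setminus A|\geq\delta\quad\text{for all $A\in\CF$ and $B\in\CA$.}
\]
An \emph{implementation} for $\ell\geq1$ bits consists of non-empty sets $R_s$ of assignments on $\Ag$, for $s\in\{0,1\}^\ell$, such that for all $s\neq s'$:
\begin{itemize}
\item[$\mathsf{G}1$:] $R_s|_A=R_{s'}|_A$ for all $A\in\CF$;
\item[$\mathsf{G}2$:] $R_s|_B\cap R_{s'}|_B=\emptyset$ for all $B\in\CA$.
\end{itemize}
Size and price are defined as before. We denote by $\price_\delta(n,\ell)$ the largest price, for $\ell$ bits, of a structure with gap $\delta$ on $n$ agents.
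\end{definition}

\subsection{Dispersed stamps}
When a forbidden group keeps its states, every authorised group receives at least $\delta$ new ones. We use this twice. First, a stamp matters only as long as $\delta$ agents carry it, so about $n/\delta$ slots suffice. Second, each agent needs to store only a $1/\delta$ fraction of a stamp.

Let $r=\lfloor n/\delta\rfloor$ and take $r+1$ slots. A \emph{message} is a pair $(s,z)$ of a secret and a stamp. There are $2^{\ell+r}(r+1)$ messages. Let $q$ be the least power of two with
\[
q\geq n\qquad\text{and}\qquad q^\delta\geq2^{\ell+r}(r+1).
\]
We assign distinct points $\alpha_a\in\BF_q$ to the agents, and distinct polynomials $f_{s,z}$ over $\BF_q$ of degree less than $\delta$ to the messages.

A local state is a pair consisting of a \emph{name} in $[n]$ and a \emph{symbol} in $\BF_q$. A \emph{class} of an assignment is the set of all agents with a given name. It is \emph{large} if it has at least $\delta$ members. A class \emph{carries} $(s,z)$ if each member $a$ has the symbol $f_{s,z}(\alpha_a)$. A large class carries at most one message.

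An assignment is \emph{well formed} if every class carries a message and the stamps of the large classes form a chain. If such an assignment $X$ has a large class, then $\last(X)$ denotes the secret of the large class with the greatest stamp. Restrictions of $X$ are again well formed, because each of their large classes lies in a large class of $X$ and carries the same message.

Let $R_s$ be the set of well-formed assignments $X$ on $\Ag$ such that, for every $B\in\CA$, the restriction $X|_B$ has a large class and $\last(X|_B)=s$.

\begin{algo}[ht]
\small
\textbf{Input:} a secret $s$ and a well-formed assignment $X$ on $A\in\CF\cup\{\emptyset\}$.
\begin{enumerate}
\item Choose a name $\nu$ that does not occur in $X$.
\item Choose a stamp $z$ that is greater than the stamps of all large classes of $X$.
\item Extend $X$ to $Y$ by setting $Y(b):=(\nu,f_{s,z}(\alpha_b))$ for all $b\notin A$.
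\end{enumerate}
\textbf{Output:} $Y$.
\caption{Dispersed update}\label{alg:dispersed}
\end{algo}

\begin{lemma}\label{lem:dispersed}
Construction~\ref{alg:dispersed} can always be carried out, and its output lies in $R_s$.
\end{lemma}
\begin{proof}
Every $B\in\CA$ satisfies $|B\setminus A|\geq\delta$. In particular, $|A|<n$, so there is an unused name. The assignment $X$ has at most $r$ large classes. Hence, some slot is unused, and Lemma~\ref{lem:stamp} provides $z$. The classes of $Y$ are those of $X$ together with $\Ag\setminus A$, which carries $(s,z)$. Thus, $Y$ is well formed. For $B\in\CA$, the set $B\setminus A$ is a large class of $Y|_B$, and its stamp is the greatest one. Therefore, $\last(Y|_B)=s$.
\end{proof}

\begin{theorem}\label{thm:gapupper}
For all $\ell\geq1$ and $\delta\in[n]$,
\[
\price_\delta(n,\ell)\leq\frac\ell\delta+\frac n{\delta^2}+2\log n+2.
\]
\end{theorem}
\begin{proof}
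Lemma~\ref{lem:dispersed} with $A=\emptyset$ shows that each $R_s$ is non-empty. If $X\in R_{s'}$ and $A\in\CF$, then the same lemma extends $X|_A$ to an element of $R_s$. This proves $\mathsf{G}1$. Condition $\mathsf{G}2$ holds because $\last(X|_B)$ depends only on $X|_B$.

The size of the implementation is $\log n+\log q$. Since $r\leq n/\delta$ and $\log(r+1)\leq\log n+1$, we find
\[
\log q\leq1+\max\left\{\log n,\ \frac{\ell+r+\log(r+1)}{\delta}\right\}\leq\frac\ell\delta+\frac n{\delta^2}+\log n+2.\qedhere
\]
\end{proof}

\subsection{Optimality}
For the lower bound, we apply the duel lemma with a single level. The halves are replaced by the words of an error-correcting code.

\begin{theorem}\label{thm:gaplower}
For all $\ell\geq1$ and $\delta\in[n]$ with $\delta\geq\log n$,
\[
\price_\delta(n,\ell)\geq\max\left\{\frac\ell\delta,\ \frac{n}{200\,\delta^2}-1\right\}.
\]
\end{theorem}
\begin{proof}
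For the first bound, let only $\emptyset$ be forbidden and let one group of size $\delta$ be authorised. By $\mathsf{G}2$, this group has at least $2^\ell$ joint states.

For the second bound, set $k=10\delta$ and $m=\lfloor n/k\rfloor$. If $m<2$, the bound is negative, so we assume $m\geq2$. We greedily choose binary words of length $5\delta$ with pairwise Hamming distance at least $\delta$. Each chosen word excludes at most
\[
\sum_{i<\delta}\binom{5\delta}{i}\leq2^{5\delta H(1/5)}\leq2^{4\delta}
\]
words, where $H$ is the binary entropy function. Hence, we obtain at least $2^\delta\geq n$ words. Let $c_1,\dots,c_{m-1}$ be distinct words among them. We identify $[k]$ with $[5\delta]\times\{0,1\}$ and set
\[
P_t=\{(j,c_t(j))\mid j\in[5\delta]\}.
\]
Then $|P_t|\geq\delta$, and $|P_t\setminus P_{t'}|\geq\delta$ for $t\neq t'$. With all levels equal to $1$, these sets form a schedule of depth $1$.

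Identify $mk$ of the agents with $[m]\times[k]$. Let $\CF$ consist of all groups $U(g_1,\dots,g_t)$, and let $\CA$ consist of all groups $P_t^g\cup P_t^h$ with $g\neq h$. We check that this structure has gap $\delta$. Let $U\in\CF$ and $B=P_t^g\cup P_t^h$. The group $U$ meets at most one team in its copy of $P_t$. Thus, it meets one of the teams $g$ and $h$ either in the empty set or in a copy of some $P_{t'}$ with $t'\neq t$. In both cases, $|B\setminus U|\geq\delta$.

Take any implementation. Keep two of its secrets and restrict their assignments to $[m]\times[k]$. Then $\mathsf{G}1$ implies $\mathsf{D}1$. Moreover, $\mathsf{G}2$ implies $\mathsf{D}2$, because $U(g_1,\dots,g_t)\cup P_t^h$ contains the authorised group $P_t^{g_t}\cup P_t^h$. By Lemma~\ref{lem:duel}, some agent $a$ satisfies
\[
\log|Q_a|\geq\frac{m-1}{2k}\geq\frac{n}{2k^2}-\frac1k\geq\frac{n}{200\,\delta^2}-1.\qedhere
\]
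\end{proof}

\begin{corollary}\label{cor:gap}
As $n\to\infty$, and uniformly for $\ell\geq1$ and $\log n\leq\delta\leq\sqrt{n/\log n}$,
\[
\price_\delta(n,\ell)=\Theta\left(\frac\ell\delta+\frac n{\delta^2}\right).
\]
\end{corollary}
\begin{proof}
In this range, $n/\delta^2\geq\log n$. Hence, the additive terms in Theorems~\ref{thm:gapupper} and~\ref{thm:gaplower} change the bounds by at most a constant factor.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:gaplower} uses only which assignments are possible. It therefore applies to every perfectly correct scheme with $p$-weak privacy in the sense of~\cite{BIKL}, however small $p>0$ is.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
This work measured synergistic knowledge by the memory needed to produce it from local states. For $N\geq2^{\varepsilon n}$ worlds, with $\varepsilon>0$ fixed, the worst case is $N\cdot2^{\Theta(n)}$ states per agent. The upper bound has a simple reading. Each agent keeps a possibly outdated copy of the world, and each pair of agents can jointly tell whose copy is more recent. In this sense, the queue example of~\cite{CLS} suffices to generate the synergy of groups of any size. The lower bound shows that, in the worst case, no other mechanism reduces the additional bits by more than a constant factor. For secrets with a gap $\delta$ between $\log n$ and $\sqrt{n/\log n}$, the same lower bound argument matches a construction with dispersed stamps.

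\section{Future Work}\label{sec:future}
The main remaining case is that of few worlds. For $N=2$, Theorem~\ref{thm:lower} requires $k$ of order $\log n$, and our bounds differ by a factor of $O(\log^2n)$. Theorem~\ref{thm:gapupper} locates the obstacle. A lower bound of larger order than $n/\log^2n$ has to use authorised groups that have $o(\log n)$ members outside of some forbidden group. For many worlds, the best constant in front of $n$ lies between $1/180$ and $1$, and we do not know its value.

It is also open whether slack helps as much for arbitrary models as it does for secrets. Construction~\ref{alg:dispersed} does not extend directly. If groups have partial knowledge, then many successive updates may each affect only a few members of a group, until none of its classes is large.

\end{document}
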